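# The Price of Unknown Noise in Sanctioning Reputation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction can elicit honest feedback at online auction sites if the seller might be a cooperative commitment player and the mechanism knows all probabilities exactly. We study what remains possible if it knows only intervals. In our model, signals are binary, reports are published, payments are non-negative but uncapped, and the strategic seller follows a known automaton with $d$ states whose signal probabilities vary independently in an interval. Truthful payments exist if and only if the intervals satisfy one inequality. In that case, the least expected payment to a buyer who sees $t$ ratings is $\Theta(t^{d/2})$, against $O(1)$ for known parameters. One explicit scheme attains the minimum up to an additive constant, for all parameter values at once. It settles each report after $O(t)$ further reports. We prove that $\Omega(t)$ are necessary and find the exact constant for $d=1$.

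## 1 INTRODUCTION

An online auction site deters cheating by publishing what buyers say about a seller. Nobody can verify these reports, so honesty has to be rewarded by other means. The peer prediction method (Miller, Resnick and Zeckhauser 2005) does this by scoring one report against another. Witkowski (2010) carried the method over to *sanctioning* mechanisms, where a buyer's experience depends on the seller's hidden effort. He showed that two buyers can be scored against each other exactly when they are unsure whether the seller is strategic or committed to cooperation.

His payments are computed from the exact prior, noise parameters and seller strategy. He closes by proposing that bounds should suffice, and suggests a lower bound of 90% on the chance that high effort yields a high signal. The obstacle is the published profile. After $t$ ratings, a small error in a noise parameter can shift the posterior odds of the seller's type by a factor exponential in $t$. The buyer's own signal shifts them only by a constant factor.

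In this paper, we determine how far the proposal can be taken when the strategic seller follows a known automaton with $d$ states. The mechanism knows one interval for the prior, one for the commitment type's probability of a high signal, and one for the strategic type's probabilities. These quantities vary independently.

* **Feasibility.** Truthful payments exist if and only if one odds inequality holds, whatever the length of the profile (Proposition 4). A one-sided bound such as 90% fails after the first negative rating, for any fixed number of reference reports (Proposition 6).
* **Budget.** To outweigh a lying benefit $\Delta$ with non-negative payments, the mechanism must spend $\Omega(\Delta t^{d/2})$ in expectation on buyer $t+1$. Our scheme is optimal up to an additive $O(\Delta)$ (Proposition 8). The order cannot be reduced by scoring further messages of the buyer against other buyers' signal reports (Proposition 9).
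* **Delay.** The report must be scored against $\Theta(t)$ others, and for $d=1$ we give the exact constant (Proposition 12). Witkowski's two-buyer games therefore cannot be kept.

The closest earlier work tolerates some uncertainty about a buyer's beliefs. Jurca and Faltings (2006; 2007) compute cheapest payments by linear programming, including versions with several reference reports or some private information. Frongillo and Witkowski (2017) characterize the beliefs that a mechanism with one reference report can accommodate. Mechanisms that ask only for a signal cannot be truthful for all beliefs (Radanovic and Faltings 2013), which has led to mechanisms that accept some lies (Radanovic and Faltings 2017). Others ask for predictions (Prelec 2004; Witkowski and Parkes 2012), use several independent tasks (Dasgupta and Ghosh 2013), or observe the ground truth (Chen and Yu 2021). We have a single seller and require every buyer to be honest. To our knowledge, neither the budget nor the delay was previously known as a function of the published history.

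Our scheme resembles the Peer Truth Serum (Radanovic, Faltings and Jurca 2016), which rewards a matching report with its inverse frequency. We use the inverse likelihood of the whole profile instead. The budget is then governed by a sum that Shtarkov (1987) introduced for data compression. The delay is governed by weighted polynomial approximation, where we adapt the harmonic measure criterion of Pritsker and Varga (1998).

## 2 THE MODEL

### 2.1 PROCEDURE

A long-run seller serves an infinite sequence of buyers, each of whom buys once. He chooses a hidden effort level for each buyer. She privately receives a noisy signal, $h$ or $l$, and submits a report, which is published. The *profile* $H\in\{l,h\}^t$ is the list of all reports so far. We write $Hr$ for $H$ followed by the report $r$.

A buyer gains less than $\Delta>0$ from a false report. Her participation cost can be covered by a flat fee, which does not affect honesty and which we leave out of the budget.

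### 2.2 SELLER BEHAVIOR

With probability $\mu$, the seller is of the commitment type $\theta_c$. He then always exerts full effort, and each signal is high with probability $p$. Otherwise he is of the strategic type $\theta_s$. Like Witkowski, we take his strategy as given by a sanctioning mechanism and assume that it is a best response to honest feedback.

We assume that this strategy is run by a strongly connected deterministic automaton with $d$ states that reads the profile. In state $z$, the seller draws his effort afresh from a distribution that depends only on $z$, and the signal is high with probability $q_z$. The case $d=1$ is a seller who cheats at a constant rate. A seller who reacts to his last $k$ ratings, in the spirit of Dellarocas (2005), has $d=2^k$. We write $q=(q_z)_z$, and $q_H$ for the entry belonging to the state reached after $H$.

### 2.3 BOUNDS ON THE PARAMETERS

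The buyers know $(\mu,p,q)$. The mechanism knows only the automaton and that

$$\mu\in[\mu_-,\mu_+],\qquad p\in P=[p_-,p_+],\qquad q\in Q^d,\quad Q=[q_-,q_+].$$

All six bounds lie in $(0,1)$. The intervals $P$ and $Q$ have positive length, with $q_-<p_-$ and $q_+<p_+$. A parameter value is *admissible* if it obeys the bounds and $q_z<p$ for all $z$.

We write $\langle x\rangle=x/(1-x)$ for odds and put $m=\langle\mu\rangle$ and $m_\pm=\langle\mu_\pm\rangle$. The bounds are *separated* if

$$\frac{m_+}{m_-}<\frac{\langle p_-\rangle}{\langle q_+\rangle}. \tag{1}$$

This implies $q_+<p_-$. Unless we say otherwise, constants depend only on the bounds and the automaton.

## 3 MECHANISM FRAMEWORK

### 3.1 SOLUTION CONCEPT

A payment scheme at $H$ pays the next buyer $\tau(r,y)\ge0$. Here $r$ is her report and $y$ consists of the following $n$ reports, the *reference reports*. We call $n$ the *delay*.

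**Definition 1** (Robustness). A scheme is *robust at $H$* if, for every admissible parameter value and either signal, the honest report earns at least $\Delta$ more in expectation than the false one, given that all other buyers are honest.

### 3.2 BELIEF COMPUTATIONS

We identify $p$ with the vector whose $d$ entries all equal $p$. Each seller is then described by a vector $x\in\mathcal X=P\cup Q^d$. If $H$ contains $a_z$ high and $b_z$ low reports given in state $z$, we set

$$L_x(H)=\prod_z x_z^{a_z}(1-x_z)^{b_z},\qquad \Lambda(H)=\max_{x\in\mathcal X}L_x(H).$$

Given $x$, the reference reports depend on the buyer's report but not on her signal. Let $u_r(x)$ be her expected payment for reporting $r$, and put

$$D(x)=u_h(x)-u_l(x),\qquad W(x)=L_x(H)D(x).$$

By Bayes' law, the two honesty constraints are

$$mL_p(Hh)\,(D(p)-\Delta)+L_q(Hh)\,(D(q)-\Delta)\ge0, \tag{2}$$

$$mL_p(Hl)\,(-D(p)-\Delta)+L_q(Hl)\,(-D(q)-\Delta)\ge0. \tag{3}$$

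The *budget* is the expected payment to buyer $t+1$ under honest play:

$$B_t=\sum_{H\in\{l,h\}^t}\ \sum_{r\in\{l,h\}}\big[\mu L_p(Hr)u_r(p)+(1-\mu)L_q(Hr)u_r(q)\big].$$

**Lemma 1.** *If (2) and (3) hold at a parameter value with $q_H<p$, then $D(p)\ge\Delta$ and $D(q)\le-\Delta$. Moreover,*

$$mL_p(Hh)\,u_h(p)\ge2\Delta L_q(Hh), \tag{4}$$

$$\frac{q_H}{p}<\frac{mW(p)}{|W(q)|}<\frac{1-q_H}{1-p}. \tag{5}$$

*Proof.* The constraints say that one convex combination of $D(p)$ and $D(q)$ is at least $\Delta$ and that another is at most $-\Delta$. Since $q_H<p$, the first puts more weight on $D(p)$. Hence $D(p)>D(q)$, which gives the first claim. Inserting $D(q)\le-\Delta$ and $D(p)\le u_h(p)$ into (2) gives (4). Dropping the terms with $\Delta$ from (2) and (3) gives (5). □

## 4 THE PAYMENT SCHEME

### 4.1 THE LINEAR PROGRAM

For $q_+<p_-$, the design problem at $H$ reduces to a program in two variables.

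**LP 1.**

$$\begin{aligned}
\min\quad &X+Y\\
\text{s.t.}\quad &m_-X-\langle q_H\rangle Y\ge2\Delta L_q(Hh) &&\forall q\in Q^d\\
&Y-m_+X/\langle p\rangle\ge2\Delta m_+L_p(Hl) &&\forall p\in P\\
&X,Y\ge0
\end{aligned}$$

If the bounds are separated, we fix $\rho$ with $\langle q_+\rangle/m_-<\rho<\langle p_-\rangle/m_+$ and put

$$\varepsilon=\min\{m_-\rho-\langle q_+\rangle,\ 1-m_+\rho/\langle p_-\rangle\}>0.$$

Adding $\beta(\rho,1)$ to $(X,Y)$, with $\beta\ge0$, raises the left side of each of the two main constraints by at least $\varepsilon\beta$.

**Lemma 2.** *Let $q_+<p_-$.*

*(a) LP 1 is feasible if and only if the bounds are separated. Its optimum $(X_H,Y_H)$ is then the least feasible point in both coordinates, and $X_H,Y_H=\Theta(\Delta\Lambda(H))$.*

*(b) If a scheme is robust at $H$, then LP 1 is feasible, and for all $p\in P$ and $q\in Q^d$,*

$$L_p(Hh)\,u_h(p)\ge X_H,\qquad L_q(Hl)\,u_l(q)\ge Y_H.$$

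*Proof.* (a) A feasible point has $X,Y>0$ and $\langle q_+\rangle/m_-<X/Y<\langle p_-\rangle/m_+$, which implies (1). Conversely, under (1) the point $\beta(\rho,1)$ is feasible for $\beta=2\Delta\max\{1,m_+\}\Lambda(H)/\varepsilon$. The coordinatewise minimum of two feasible points is feasible, so the optimum is the least one. Finally, the constraints give $X=\Omega(\Delta\max_qL_q(H))$, $Y=\Omega(\Delta\max_pL_p(H))$ and $X=\Theta(Y)$.

(b) Put

$$X=\inf_p L_p(Hh)(D(p)-\Delta),\qquad Y=\inf_qL_q(Hl)(-D(q)-\Delta).$$

Both are non-negative by Lemma 1. Since $L_q(Hh)=\langle q_H\rangle L_q(Hl)$, constraint (2) at $\mu_-$ gives

$$m_-L_p(Hh)(D(p)-\Delta)\ge\langle q_H\rangle Y+2\Delta L_q(Hh).$$

The infimum over $p$ yields the first constraint of LP 1. In the same way, (3) at $\mu_+$ yields the second. Thus $X\ge X_H$ and $Y\ge Y_H$. The claim follows from $u_h\ge D$ and $u_l\ge-D$. □

### 4.2 FEASIBILITY ANALYSIS

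Lemma 2 suggests paying about $X_H/L_p(Hh)$ for a high report on a commitment seller, and about $Y_H/L_q(Hl)$ for a low report on a strategic seller. Each amount involves only the parameters of the seller who is actually present, so later reports can be used to estimate it. Our estimator is a ratio of binomial coefficients, a device familiar from Girshick, Mosteller and Savage (1946).

**Lemma 3.** *Let $q_+<p_-$ and $0<\eta_0<1$. There is a constant $C$, depending also on $\eta_0$, with the following property. For each profile $J$ of length $j\ge1$, the next $Cj$ reports determine a number $G_J\ge0$ and a verdict $v_J\in\{\theta_c,\theta_s,\text{none}\}$ such that, for all $x\in\mathcal X$ and both types $\theta$, each of*

$$\Pr\nolimits_x(v_J=\theta)\qquad\text{and}\qquad L_x(J)\,E_x[G_J\mathbf 1\{v_J=\theta\}]$$

*is within $\eta_0^j$ of $\mathbf 1\{x\text{ is of type }\theta\}$.*

*Proof.* Put $\gamma=(q_++p_-)/2$ and $\delta=\frac12\min\{q_-,1-p_+,p_--\gamma\}$. Every entry of $x$ is at distance at least $2\delta$ from $0$, $\gamma$ and $1$. Let $N=C_1j$ for an integer $C_1\ge1/\delta$. Let $a_z,b_z$ be the counts of $J$, and put $n_z=N-a_z-b_z$.

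We first ignore the deadline. Let $k_z$ be the number of high reports among the next $n_z$ reports given in state $z$. Drawing a separate sequence of signals for each state in advance shows that the $k_z$ are independent with laws $\mathrm{Bin}(n_z,x_z)$. Put $A_z=a_z+k_z$ and

$$G_J=\prod_z\binom{N}{A_z}\Big/\binom{n_z}{k_z}.$$

Fix a state $z_0$. The verdict is $\theta_c$ if $A_{z_0}\ge\gamma N$ and $\theta_s$ otherwise. Since $j\le\delta N$, a wrong verdict requires $|k_{z_0}-x_{z_0}n_{z_0}|\ge\delta N$. By Hoeffding's inequality, this has probability at most $2e^{-2\delta^2N}$.

For every outcome $k=(k_z)_z$ we have

$$L_x(J)\,\Pr\nolimits_x(k)\,G_J(k)=\prod_z\binom{N}{A_z}x_z^{A_z}(1-x_z)^{N-A_z}.$$

Let $A'_z\sim\mathrm{Bin}(N,x_z)$ be independent. By this identity, the second quantity in the lemma is the probability that all $A'_z$ lie in $[a_z,N-b_z]$ and that $A'_{z_0}$ produces the verdict $\theta$. If $|A'_z-x_zN|<\delta N$ for all $z$, then the range conditions hold and the verdict is correct. The error is therefore at most $2de^{-2\delta^2N}$.

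We now stop after $dC_2N$ reports. If some $k_z$ is still undetermined, we give no verdict and set $G_J=0$. By strong connectivity, each block of $d$ reports contains one given in state $z$ with conditional probability at least $\delta^d$. The number of visits to $z$ thus dominates $\mathrm{Bin}(C_2N,\delta^d)$. For a large constant $C_2$, the deadline is missed with probability at most $2^{-dN}e^{-N}$. Since $G_J\le2^{dN}$, it changes both quantities by at most $e^{-N}$. A large $C_1$ completes the proof. □

Our scheme takes a pair $(X',Y')$ slightly above the optimum of LP 1 and pays

$$\tau(h,y)=\mathbf 1\{v_{Hh}=\theta_c\}\,(\Delta+X'G_{Hh}),\qquad \tau(l,y)=\mathbf 1\{v_{Hl}=\theta_s\}\,(\Delta+Y'G_{Hl}). \tag{6}$$

Define

$$B_t^*=\sum_{H\in\{l,h\}^t}\big(\mu X_H+(1-\mu)Y_H\big).$$

**Proposition 4.** *For every profile $H$, a scheme that is robust at $H$ exists if and only if the bounds are separated. In that case, scheme (6) with a suitable $(X',Y')$ is robust at every profile, has delay $O(t+1)$, and satisfies $B_t\le B_t^*+O(\Delta)$ for every admissible parameter value.*

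*Proof.* Suppose that a robust scheme exists and that $q_+\ge p_-$. The constant vector $x=p_-$ describes a commitment seller when paired with $q=q_-$, and a strategic seller when paired with $p=p_+$. Lemma 1 then gives both $D(x)>0$ and $D(x)<0$. Hence $q_+<p_-$, and Lemma 2 gives (1).

Conversely, assume (1). Put $\eta=\eta_0^{t+1}$ and $(X',Y')=(X_H,Y_H)+\beta(\rho,1)$, where $\eta_0$ and $\beta$ are chosen below. If the errors in Lemma 3 were zero, we would have $u_l(p)=u_h(q)=0$ and

$$u_h(p)=\Delta+X'/L_p(Hh),\qquad u_l(q)=\Delta+Y'/L_q(Hl).$$

The left sides of (2) and (3) would be

$$mX'-\langle q_H\rangle Y'-2\Delta L_q(Hh)\qquad\text{and}\qquad Y'-mX'/\langle p\rangle-2\Delta mL_p(Hl).$$

Both are at least $\varepsilon\beta$.

The ratio $L_x(Hh)/L_x(Hl)$ is bounded above and below, and $X',Y'=O(\Delta\Lambda(H)+\beta)$. So the actual errors change each left side, and the contribution of $H$ to the budget, by at most $C'\eta(\Delta\Lambda(H)+\beta)$. The constant $C'$ does not depend on $\eta_0$. We choose

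$$\eta_0=\min\{1/2,\ \varepsilon/(2C')\},\qquad\beta=2C'\eta\Delta\Lambda(H)/\varepsilon.$$

The change is then at most $\varepsilon\beta$, so the scheme is robust. Summing over $H$ gives $B_t\le B_t^*+\Delta+O(\eta\Delta\sum_H\Lambda(H))$, and $\eta\sum_H\Lambda(H)\le\eta2^t\le1$. □

**Corollary 5.** *If the bounds are separated and buyers receive the flat fee together with (6), then the given seller strategy and honest reporting form a perfect Bayesian equilibrium for every admissible parameter value.*

Indeed, every profile has positive probability, honesty is each buyer's strict best response, and the seller best responds by assumption.

The next proposition shows that we can drop neither the upper bound on $p$ nor all restrictions on the seller's strategy.

**Proposition 6.** *(a) Let $H$ contain a low report, and fix $\mu$. No scheme with finite delay satisfies (2) and (3) along a sequence of parameter values with $p\to1$ and all $q_z$ in a compact subset of $(0,1)$.*

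*(b) If the strategic type's probability of a high signal may be any function of the profile with values in $Q$, then no scheme is robust at any profile longer than some constant.*

*Proof.* (a) The left side of (4) tends to zero, because $u_h$ is bounded and $L_p(H)\to0$. The right side does not.

(b) Lemma 1 applies unchanged. Take two strategies that both use $q_-$ from $H$ onward. Before that, one maximizes and the other minimizes the probability of $H$. They have the same value of $D$, but their likelihoods differ by a factor of at least $\min\{q_+/q_-,(1-q_-)/(1-q_+)\}^t$. By (5) with $p=p_+$, this factor is bounded. □

## 5 THE BUDGET

From now on the bounds are separated. By Lemma 2, $B_t^*$ is of the order of $\Delta\sum_H\Lambda(H)$. This is a Shtarkov sum, whose growth for finite-state sources is well known. We include the argument for completeness.

**Lemma 7.** *For $t\ge1$, both $\sum_H\Lambda(H)$ and $\sum_H\max_{q\in Q^d}L_q(H)$ are $\Theta(t^{d/2})$.*

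*Proof.* Let $\pi_0$ be the $\mathrm{Beta}(\frac12,\frac12)$ distribution. The Krichevsky–Trofimov bound (see Willems, Shtarkov and Tjalkens 1995) gives

$$\max_x x^a(1-x)^b\le2\sqrt{a+b+1}\int x^a(1-x)^b\,d\pi_0(x).$$

Applying it to each state yields $\Lambda(H)\le(2\sqrt{t+1})^d\int L_x(H)\,d\pi_0^{\otimes d}(x)$. Summing over $H$ gives the upper bound.

For the lower bound, put $t_z=a_z+b_z$ and let $\mathcal E_q$ be the event that $t_z\ge ct$ and $|a_z-q_zt_z|\le\sqrt{dt}$ for all $z$. For a small constant $c$ and large $t$, the first conditions hold with probability at least $3/4$ under $q$, by the visit bound in the proof of Lemma 3. So do the second, by Chebyshev's inequality, since $a_z-q_zt_z$ is a martingale with variance at most $t/4$.

Take a grid in $Q^d$ with spacing $3\sqrt{d/t}/c$. It has $\Omega(t^{d/2})$ points. Their events $\mathcal E_q$ are disjoint, and each contributes at least $1/2$ to the second sum. □

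**Proposition 8.** *Let the bounds be separated. Every scheme that is robust at all profiles of length $t\ge1$, whatever its delay, satisfies*

$$B_t\ge B_t^*=\Theta(\Delta t^{d/2})$$

*at every admissible parameter value. Scheme (6) is thus optimal up to an additive $O(\Delta)$. If $d=1$ and $\mu_-=\mu_+=\mu$, then*

$$B_t^*\sim\Delta\sqrt{\frac{2t}{\pi}}\left[\mu\int_P\frac{\sqrt{x(1-x)}}{x-q_+}\,dx+(1-\mu)\int_Q\frac{\sqrt{x(1-x)}}{p_--x}\,dx\right].$$

*Proof.* The first statements follow from Lemmas 2 and 7 and Proposition 4.

For the last, let $H$ contain $a=\alpha t$ high reports, with $\alpha$ in a compact subset of the interior of $P$. Then $\max_qL_q(H)$ is exponentially smaller than $\Lambda(H)=L_\alpha(H)$. Replacing the right side of the first constraint of LP 1 by zero therefore changes the optimum by $o(\Delta\Lambda(H))$, since adding a multiple of $(\rho,1)$ of that size restores feasibility.

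In the relaxed program, the least solution has $X=\langle q_+\rangle Y/m$. Substituting this into the second constraint gives

$$\mu X+(1-\mu)Y=2\Delta\mu\max_{p\in P}\frac{p(1-p)}{p-q_+}L_p(H)\sim2\Delta\mu\,\frac{\alpha(1-\alpha)}{\alpha-q_+}L_\alpha(H).$$

The last step uses $L_p(H)\le e^{-2t(p-\alpha)^2}L_\alpha(H)$. By Stirling's formula, $\binom taL_\alpha(H)\sim(2\pi t\alpha(1-\alpha))^{-1/2}$, so the sum over $a$ is a Riemann sum for the first integral. The interior of $Q$ gives the second integral in the same way, with $Y=mX/\langle p_-\rangle$.

For small $s>0$, the values of $\alpha$ within $s$ of an endpoint contribute $O(s\Delta\sqrt t)$. Those farther than $s$ from $P\cup Q$ contribute $O(\Delta te^{-2s^2t})$. We let $t\to\infty$ and then $s\to0$. □

Two comparisons help to place this result. First, the construction of Proposition 4 also works when $P$ and $Q^d$ are replaced by single points. Then $\sum_H\Lambda(H)\le2$ and the budget is $O(\Delta)$. The factor $t^{d/2}$ is therefore entirely due to the unknown parameters.

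Second, Witkowski's scheme is far more expensive even though it knows the parameters. For $d=1$ and one reference report, $u_h(q)\ge(q/p)\,u_h(p)$. With (4), the budget is at least a constant times

$$\Delta\sum_H\frac{L_q(H)^2}{L_p(H)}=\Delta\left(1+\frac{(p-q)^2}{p(1-p)}\right)^t.$$

One might hope to avoid the factor $t^{d/2}$ by asking the buyer for a prediction, or for the parameters themselves.

**Proposition 9.** *Let the bounds be separated. Suppose that the buyer may add an arbitrary unpublished message to her report, and that her non-negative payment depends on the profile, her report, her message and the later signal reports. Suppose that, for every admissible parameter value, profile and signal, she has an optimal choice with an honest report that beats every choice with a false report by at least $\Delta$. Then $B_t=\Omega(\Delta t^{d/2})$ at every admissible parameter value.*

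*Proof.* Let $(\mu,p,q)$ be the true value. Fix $H$ and any $q'\in Q^d$. The two optimal choices for $(\mu,p,q')$ form a scheme that satisfies (2) and (3) at that value. By (4), the choice for signal $h$ has $\mu L_p(Hh)u_h(p)\ge2\Delta(1-\mu)L_{q'}(Hh)$.

The true buyer with signal $h$ can copy this choice, and $u_h(p)$ does not depend on $q$. Her optimal choice therefore contributes at least $2\Delta(1-\mu)q_-\max_{q'}L_{q'}(H)$ to the budget. Lemma 7 completes the proof. □

## 6 THE SETTLEMENT DELAY

Let $n^*(H)$ be the least delay of a scheme that is robust at $H$, and let $H$ contain $a$ high and $b$ low reports. On constant vectors $x$, the function $D$ is a real polynomial of degree at most $n$, and

$$W(x)=x^a(1-x)^bD(x).$$

For $d=1$, every such polynomial arises from a scheme. We write $D(x)=\sum_kc_k\binom nkx^k(1-x)^{n-k}$. When $k$ reference reports are high, we pay $\max\{c_k,0\}$ for $h$ and $\max\{-c_k,0\}$ for $l$.

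We use standard facts from potential theory (Ransford 1995; Saff and Totik 1997). Let $K=P\cup Q\subset\mathbb C$. For $\zeta\notin K$, including $\zeta=\infty$, let $\omega_\zeta$ be the harmonic measure on $K$ seen from $\zeta$. For $\zeta\in K$, let it be the point mass at $\zeta$. All of these are probability measures. Let $g$ be the Green function of the complement of $K$ with pole at infinity, which is continuous on $\mathbb C$ and zero on $K$. For $x\in K$ and $\zeta\in\mathbb C$,

$$\int\log|x-y|\,d\omega_\zeta(y)=\log|x-\zeta|-g(\zeta),\qquad\int\log|x-y|\,d\omega_\infty(y)=\log\operatorname{cap}K. \tag{7}$$

Define

$$\kappa(\alpha)=\min\{\lambda:\ \alpha\omega_0+(1-\alpha)\omega_1\le\lambda\omega_\infty\},\qquad\alpha\in[0,1].$$

This number can be computed explicitly. Put $R(x)=(x-q_-)(x-q_+)(x-p_-)(x-p_+)$. Let $\xi_\infty$ be the mean of the gap $(q_+,p_-)$ under the weight $R(x)^{-1/2}$. For $y\in\{0,1\}$, let $\xi_y$ be its mean under the weight $|x-y|^{-1}R(x)^{-1/2}$. The measure $\omega_\infty$ has density $|x-\xi_\infty|/(\pi\sqrt{|R(x)|})$ on $K$ (Widom 1969), which is bounded away from zero. The map $x\mapsto1/(x-y)$ gives the density of $\omega_y$, and hence

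$$\kappa(\alpha)=\max_{x\in K}\big[\alpha k_0(x)+(1-\alpha)k_1(x)\big],\qquad k_y(x)=\frac{\sqrt{R(y)}\,|x-\xi_y|}{|y-\xi_y|\,|x-y|\,|x-\xi_\infty|}.$$

In particular, $\kappa$ is finite and continuous. Also $\kappa(\alpha)>1$. Otherwise $\alpha\omega_0+(1-\alpha)\omega_1=\omega_\infty$, and (7) would make $\alpha\log x+(1-\alpha)\log(1-x)$ constant on $K$.

In the next two lemmas, we consider a sequence of profiles with $t\to\infty$ and $a/t\to\alpha$.

**Lemma 10.** *For every automaton, $\liminf n^*(H)/t\ge\kappa(\alpha)-1$.*

*Proof.* Take a robust scheme with delay $n$. By (5), $W$ has no zero on $K$, and $\log|W|$ varies on $K$ by at most a constant.

Let $\varphi\ge0$ be a smooth function on $\mathbb C$ with compact support. Then $\varphi(y)=\int\log|y-w|\,d\sigma(w)$, where $\sigma$ has density $\nabla^2\varphi/(2\pi)$ and total mass zero. The signed measure $\hat\sigma=\int\omega_w\,d\sigma(w)$ is supported on $K$ and also has total mass zero. By (7),

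$$\int\log|x-y|\,d\hat\sigma(x)=\varphi(y)-c\qquad(y\in K),$$

where $c=\int g\,d\sigma$. We now integrate this identity over $y$. Fubini's theorem applies because the swept positive and negative parts of $\sigma$ have bounded potentials on $K$. Integrating against $\omega_\infty$ gives $c=\int\varphi\,d\omega_\infty\ge0$. Integrating against $\omega_\zeta$ gives, for every $\zeta\in\mathbb C$,

$$\int\log|x-\zeta|\,d\hat\sigma(x)=\int\varphi\,d\omega_\zeta-c\ge-c.$$

The polynomial $W$ has $a$ zeros at $0$, $b$ zeros at $1$, and at most $n$ further zeros. Summing over all of them yields

$$\int\log|W|\,d\hat\sigma\ge a\int\varphi\,d\omega_0+b\int\varphi\,d\omega_1-(t+n)\int\varphi\,d\omega_\infty.$$

The left side is bounded by a constant that depends on $\varphi$ but not on $H$. Dividing by $t$, we see that a finite value $\lambda=1+\liminf n^*(H)/t$ satisfies

$$\int\varphi\,d(\alpha\omega_0+(1-\alpha)\omega_1)\le\lambda\int\varphi\,d\omega_\infty$$

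for every such $\varphi$. Hence $\lambda\ge\kappa(\alpha)$. □

**Lemma 11.** *For $d=1$, $\limsup n^*(H)/t\le\kappa(\alpha)-1$.*

*Proof.* Fix $\lambda>\kappa(\alpha)$ and put $n=\lceil(\lambda-1)t\rceil$. The measure $\nu=\lambda\omega_\infty-\alpha\omega_0-(1-\alpha)\omega_1$ has mass $\lambda-1$ and a density bounded away from zero on $K$. By (7), the function

$$\Phi(w)=\alpha\log|w|+(1-\alpha)\log|1-w|+\int\log|w-y|\,d\nu(y)$$

equals a constant $\Phi_0$ on $K$.

We claim that $\Phi>\Phi_0$ on a contour around $K$. Move from an endpoint $e$ of $P$ or $Q$ a small distance $s$ outward along the real line. The mass of $\nu$ on that interval raises $\Phi$ by $\int\log(1+s/|y-e|)\,d\nu(y)=\Omega(s\log(1/s))$. All other terms change by $O(s)$, so $\Phi$ rises above $\Phi_0$. Moving vertically off the real line also raises $\Phi$, since all masses are real. Thus $\Phi>\Phi_0$ on the boundary $\Gamma$ of two small disjoint rectangles around $P$ and $Q$ that exclude $0$ and $1$.

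Choose distinct nodes $x_0,\dots,x_n\in K$ whose counting measures, divided by $t$, converge weakly to $\nu$. Put

$$\Pi(w)=w^a(1-w)^b\prod_i(w-x_i).$$

Then $t^{-1}\log|\Pi|\to\Phi$ uniformly on $\Gamma$. Truncating the logarithm from below shows that $\limsup\max_Kt^{-1}\log|\Pi|\le\Phi_0$. Hence $\max_K|\Pi|/\min_\Gamma|\Pi|\to0$.

Let $F(w)=\rho/w$ on the rectangle around $P$, and $F(w)=-1/(1-w)$ on the rectangle around $Q$. Let $D$ be the polynomial of degree at most $n$ that interpolates $F(w)/(w^a(1-w)^b)$ at the nodes. Hermite's remainder formula gives

$$F(x)-W(x)=\frac1{2\pi i}\oint_\Gamma\frac{\Pi(x)}{\Pi(w)}\,\frac{F(w)}{w-x}\,dw,$$

which tends to zero uniformly on $K$. Without their $\Delta$ terms, the left sides of (2) and (3) therefore converge uniformly to $m\rho-\langle q\rangle$ and $1-m\rho/\langle p\rangle$. Both limits are at least $\varepsilon$. For large $t$, a sufficiently large multiple of $D$ defines a robust scheme. □

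**Proposition 12.** *Let the bounds be separated. For every automaton, $n^*(H)=\Theta(t)$ as $t\to\infty$, uniformly over profiles of length $t$. For $d=1$, again uniformly,*

$$n^*(H)=(\kappa(a/t)-1)\,t+o(t).$$

*Proof.* Every sequence of profiles with $t\to\infty$ has a subsequence along which $a/t$ converges. The claims follow from Proposition 4, Lemmas 10 and 11, the continuity of $\kappa$, and $\min_\alpha\kappa(\alpha)>1$. □

For example, let $d=1$, $P=[0.90,0.99]$ and $Q=[0.71,0.80]$. Evaluating $\kappa$ numerically, a long profile with 90% high ratings needs about $0.28t$ reference reports. A profile with only low ratings needs about $4t$.

Witkowski, following Dellarocas (2006), groups the buyers into Feedback Games. Reports are scored within a game and published at its end. For $d=1$, a buyer with $n$ peers in her game faces exactly the constraints (2) and (3). We obtain the following.

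**Corollary 13.** *Let $d=1$ and let the bounds be separated. If every report is scored robustly within its own Feedback Game, then the profile can be updated only $O(\log T)$ times in $T$ transactions. Games of geometrically growing size attain this order.*

Finally, a linear delay is needed even if $p$ is the only unknown. If a stationary seller's mixed strategy and all other noise parameters are known, then $q$ is a known affine function of $p$.

**Proposition 14.** *Let $d=1$ and fix $\mu$. Let $q(p)$ be affine with positive slope and $0<q(p)<p$ on $P$. If (2) and (3) hold at $(\mu,p,q(p))$ for all $p\in P$, then $n\ge ct-C$, where $c,C>0$ depend only on $\mu$, $P$ and $q(\cdot)$.*

*Proof.* For $t\ge1$, put $\alpha=a/t$ and

$$\ell(x)=\alpha\log x+(1-\alpha)\log(1-x),\qquad\psi(p)=\ell(p)-\ell(q(p)).$$

At a zero of $\psi$ we have $q(p)<\alpha<p$, and hence $\psi'(p)<0$. So $\psi$ has at most one zero, and $\int_I\psi\ne0$ for one of the two halves $I$ of $P$. By compactness in $\alpha$, some half has $|\int_I\psi|\ge c_0$, where $c_0>0$ does not depend on $\alpha$.

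By (5), the function $t\psi(p)+\log|D(p)/D(q(p))|$ is bounded by a constant on $P$. We integrate it over $I$. Each zero $\zeta$ of $D$ contributes

$$\int_I\log\frac{|p-\zeta|}{|q(p)-\zeta|}\,dp.$$

This is continuous in $\zeta$ and vanishes at infinity, so it is bounded. Hence $c_0t=O(n+1)$. □

## 7 CONCLUSION

We have shown that two-sided bounds can replace exact probabilities in a truthful feedback scheme if and only if they are separated, provided that the strategic seller follows a known automaton. With $d$ states, the price is an expected payment of order $t^{d/2}$ and a delay of order $t$. Neither can be reduced.

Several questions remain open. As in Witkowski's work, we take the seller's strategy as given, and honesty need not be the only equilibrium. Our budget is an expectation, and individual payments can be exponentially large in $t$. The budget lower bound uses that the two types' signal probabilities vary independently, so side information that links them may reduce it. We also do not know the exact delay constant for $d>1$, or for schemes that must attain the optimal budget.
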